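# Why do Linear CNNs Learn to Whiten? A Superposition Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowers and Weiss gave a formula for the energy profile that gradient descent produces in the first layer of a linear CNN. Their proof passes through the central limit theorem, the moments of a folded Gaussian and a concentration argument. In this work, we give a short proof that uses none of these. We split the trained filters into a response to the labels and a response to the initialization, and compute a single variance. This yields their limit statement under their hypotheses, for every width, step size and number of iterations, and it identifies the leading term of the error. For $\pm1$ labels and for random labels, the formula is exactly the root mean square of the learned profile to leading order. Finally, we show that a stronger reading of the theorem, in which the profile of one training run becomes proportional to the formula, is false.

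## 1 Introduction

The first layer of a CNN is a bank of linear filters, and a convenient summary of such a bank is the energy it assigns to each principal component of the image patches. Chowers and Weiss [4] found that this "energy profile" changes little across architectures, datasets and even labelings. It also resembles the partial whitening that has been proposed as a goal of early vision [3].

To account for this, they analyzed a depth-2 linear CNN with uncorrelated patches and with labels that are uncorrelated with the principal components. Their main result [4, Theorem 4.2] states that, in the limit of a large training set, the profile after $t$ gradient steps of size $\eta$ is

$$
e_i=\tilde c\cdot\frac{|1-(1-\eta\lambda_i^2)^t|}{\eta^2\lambda_i^2}\,\lambda_i+\xi_i. \tag{1}
$$

Here $\lambda_i^2$ is the variance of the $i$th component, $\tilde c$ does not depend on $i$, and $\xi$ vanishes with the scale of the initialization. How much probability is needed to obtain this formula?

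In this paper we show that **one variance and the law of large numbers** suffice. Training is itself a linear system, so the effects of the labels and of the initialization can be computed separately and combined by the triangle inequality.

The argument also settles the sense in which (1) holds. It is true **as a limit statement**, with an error of order $N^{-1/2}$ for $N$ training images. For $\pm1$ or random labels it also gives the correct shape **in root mean square**. It does **not** give the limiting shape of a single run. The proof in [4] asserts that stronger conclusion too, and we disprove it in Section 3.

## 2 Measuring Energy in a Linear CNN

An image $x$ has $J$ centered patches $p_1,\dots,p_J\in\mathbb R^d$, with average $\bar p$. The training set consists of $N$ independent copies $(x_n,y_n)$ of a labeled image $(x,y)$. The image size is fixed, so letting the number of patches grow means $N\to\infty$. As is implicit in [4], the variables $p_j$, $y$ and $y\bar p$ have finite second moments. We write $s^2=\mathbb E[y^2]>0$.

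**Definition 2.1.** The PCA vectors $u_1,\dots,u_d$ are an orthonormal eigenbasis of $\Sigma=\frac1J\sum_j\mathbb E[p_jp_j^T]$. The patch energies $\lambda_i\ge0$ are defined by $\Sigma u_i=\lambda_i^2u_i$.

**Definition 2.2.** A bank of filters $W=(w_1,\dots,w_K)$ has energy profile

$$
e_i(W)=\Big(\frac1K\sum_{k=1}^K(u_i^Tw_k)^2\Big)^{1/2}.
$$

The two hypotheses of [4] are:

- **(H1)** Distinct patches are uncorrelated: $\mathbb E[p_jp_l^T]=0$ for $j\ne l$.
- **(H2)** The label is uncorrelated with each PCA coefficient of a randomly chosen patch: $\mathbb E[y\,u_i^T\bar p]=0$ for all $i$.

Appendix B treats the variants in which these expectations are averages over the training set.

The network outputs $\hat y(x)=\sum_k\bar p^Tw_k$. Each initial filter has mean zero and covariance $\sigma^2I$. We run gradient descent with step size $\eta$ on the MSE loss

$$
L=\frac{J}{2K}\cdot\frac1N\sum_n\big(y_n-\hat y(x_n)\big)^2 .
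$$

The factor $J/2K$ is the constant that [4] absorbs into the step size. A step $\eta_0$ on the unscaled loss corresponds to $\eta=2K\eta_0/J$. Finally, set

$$
G_i=\frac{|1-(1-\eta\lambda_i^2)^t|}{\eta^2\lambda_i^2},\qquad
\tilde c=\frac{\eta^2s}{K}\sqrt{\frac JN},\qquad
z_i=\frac1s\sqrt{\frac JN}\sum_ny_n\,u_i^T\bar p_n, \tag{2}
$$

with $G_i$ defined by continuity when $\lambda_i=0$. Equation (1) then reads $e_i=\tilde c\,G_i\lambda_i+\xi_i$. The variable $z_i$ measures the chance correlation between the labels and component $i$ in the training set.

## 3 Does the Formula Give the Shape of a Single Run?

It is tempting to read (1) as saying that, once $\xi$ is negligible, a network trained on enough data has a profile nearly proportional to $G_i\lambda_i$. The argument offered in [4] is that the magnitude of the chance correlation has mean proportional to $\lambda_i$ and variance tending to zero. However, its mean and its standard deviation are both of order $N^{-1/2}$, so the relative fluctuations persist.

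**Proposition 3.1.** *Let $\sigma=0$ and $t\ge1$.*

*(i) Assume (H1), (H2), $y\in\{-1,1\}$, and $0<\eta\lambda_i^2<2$ for $i=1,2$. Then, at any width,*

$$
\frac{e_1/e_2}{G_1\lambda_1/(G_2\lambda_2)}\longrightarrow\left|\frac{Z_1}{Z_2}\right|
$$

*in distribution as $N\to\infty$, where $Z_1,Z_2$ are independent standard Gaussians.*

*(ii) There is a bounded distribution with labels in $\{0,1\}$ that satisfies (H1) and (H2) and has the following property. For $0<\eta\le1/4$, both $G_1\lambda_1$ and $G_2\lambda_2$ are positive and $\mathbb E[e_1^2]>0$, yet $e_2=0$ in every run.*

The proof is in Appendix A. By (i), no choice of $\tilde c$, even one fitted to the run, makes the relative error in (1) vanish. By (ii), averaging over runs does not give the right shape either, unless something more is assumed about the labels. The next section shows what does hold.

## 4 Theory by Superposition

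Our main theorem says that the profile of a single run is given by (1) with the last factor $\lambda_i$ replaced by $|z_i|$. We write $O_P(a)$ for a quantity whose ratio to $a$ is bounded in probability, and $o_P(a)$ if that ratio tends to zero in probability.

**Theorem 4.1.** *Assume (H1) and (H2), and fix any width $K$, step size $\eta>0$ and iteration $t$. As $N\to\infty$, the trained filters satisfy*

$$
e_i=\tilde c\,G_i\,|z_i|+\xi_i+r_i,\qquad r_i=o_P(N^{-1/2}), \tag{3}
$$

*where $\xi$ is the change in the profile caused by the initialization, and $\|\xi\|=O_P(\sigma)$ uniformly in $N$. Moreover:*

*(a) Equation (1) holds with an error that is $O_P(N^{-1/2})$ and tends to zero almost surely.*

*(b) If $y^2$ is independent of the image, then $\mathbb E[z_i^2]=\lambda_i^2$ for every $N$. The first term of (1) is then exactly the root mean square of the first term of (3).*

*Proof Sketch.* The trained bank is the sum of a run with zero initialization and a run with zero labels. By the triangle inequality, the latter changes the profile by $O_P(\sigma)$. The former is a geometric sum applied to the chance correlations, and the second moment of these is the variance of a sum of independent terms. Appendix A gives the complete proof. ∎

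Part (a) is Theorem 4.2 of [4] as a limit statement. Since $\tilde c$ is itself of order $N^{-1/2}$, that statement does not determine the shape of the profile, which is supplied by (3) and part (b). The condition in (b) holds for random labels. It also holds for **any true labels coded as $\pm1$**, because $y^2$ is then constant.

Digital images and class labels are bounded, and in that case the error terms can be averaged as well.

**Corollary 4.2.** *In the setting of Theorem 4.1(b), suppose that the patches and labels are bounded. Then*

$$
\sqrt{\mathbb E[e_i^2]}=\tilde c\cdot\frac{|1-(1-\eta\lambda_i^2)^t|}{\eta^2\lambda_i^2}\,\lambda_i+O(\sigma)+O(1/N).
$$

The left side is the limiting energy profile of a bank that pools the filters of many independent runs. The first term on the right dominates when it is nonzero, $N$ is large and $\sigma\ll N^{-1/2}$. If $0<\eta\lambda_i^2<2$, this term tends to $\tilde c/(\eta^2\lambda_i)$ as $t\to\infty$, which is the whitening profile.

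## 5 Comparing the Two Proofs

Both proofs compute the gradient and sum a geometric series. They differ in the remaining steps.

| Step | Proof in [4] | Proof here |
|---|---|---|
| Origin of the factor $\lambda_i$ | A variance, the central limit theorem, the mean and variance of a folded Gaussian, then concentration | The variance alone |
| Initialization | Tracks the mean filter and the offsets from it, assuming that the initial mean filter is exactly zero | Triangle inequality, valid for any initial bank |
| Sample covariance of the pooled patches | Taken to be diagonal in the PCA basis | Justified by the law of large numbers |

The saving comes from the choice of average. The mean absolute value of a sum depends on its whole distribution, so computing it calls for a limit law. The mean square of an independent centered sum is simply additive. It is also the average by which energy is defined.

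## 6 Related Works

The model, the formula and the insight that chance correlations drive the learning are due to Chowers and Weiss [4], and we know of no other proof of their theorem. Earlier, Maennel et al. [7] showed that for Gaussian inputs and random labels, the covariance of the first-layer weights is aligned with that of the data. Their covariance is taken over training runs, as in Corollary 4.2.

Our tools are classical in the study of least squares. The polynomial form of the iterates goes back to Landweber [5], and LeCun et al. [6] analyzed learning along the eigenvectors of the input covariance. The split into an initialization term and a label term appears, for example, in Sonthalia et al. [8, Proposition 1].

Second moments of the response to label noise were computed by Advani et al. [1] and Ali et al. [2]. In particular, the variance term $(1-e^{-ta})^2/a$ that [2] attaches to an eigenvalue $a$ is the continuous-time counterpart of $(G_i\lambda_i)^2$, up to a constant. The effect behind Proposition 3.1(ii) is known in regression as heteroskedasticity [9]. Our contribution is to use these ideas to shorten the proof of (1) and to determine which readings of it are true.

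## 7 Discussion

The energy profile learned by a linear CNN is, to leading order, a product of two factors. One is the gain $G_i$ of gradient descent. The other is a chance correlation, whose root mean square is $\lambda_i$ for $\pm1$ or random labels. Superposition separates these factors from the initialization, and the formula follows.

In this model all filters receive the same update, so a wider layer does not average out the chance correlations. The nonlinear networks measured in [4] fit the formula even in single runs, and our results do not dispute those measurements. Their filters receive different updates, and it would be interesting to know whether this lets one nonlinear network act like a pool of linear runs.

## A Proofs of the Results on Linear CNNs

### A.1 The main theorem

*Proof of Theorem 4.1.* Let $\bar w$ be the mean filter. Differentiating $L$ gives the update

$$
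w_k\leftarrow w_k-\eta(A\bar w-b),\qquad A=\frac JN\sum_n\bar p_n\bar p_n^T,\qquad b=\frac{J}{KN}\sum_ny_n\bar p_n .
$$

By (H1) and (H2), $\mathbb EA=\Sigma$ and $\mathbb Eb=0$. By the law of large numbers, $A\to\Sigma$ and $b\to0$ almost surely.

The update is linear in $(W,b)$. Hence $W(t)=V+H$, where $V$ is the result of starting from zero and $H$ is the result of starting from $W(0)$ with $b=0$.

*Response to the initialization.* Put $\xi=e(V+H)-e(V)$. Each $e_i$ is a seminorm, so $|\xi_i|\le e_i(H)$. The norm $\|e(W)\|=(\frac1K\sum_k\|w_k\|^2)^{1/2}$ is at least $\|\bar w\|$, so a step with $b=0$ multiplies it by at most $1+\eta\|A\|$. Since $\sup_N\|A\|<\infty$ almost surely and $\mathbb E\|e(W(0))\|^2=d\sigma^2$,

$$
\|\xi\|\le(1+\eta\|A\|)^t\,\|e(W(0))\|=O_P(\sigma). \tag{4}
$$

*Response to the labels.* All filters of $V$ equal one vector $v$, which evolves by $v\leftarrow(I-\eta A)v+\eta b$. Thus $e_i(V)=|u_i^Tq(A)b|$, where $q$ is the polynomial

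$$
q(a)=\eta\sum_{m=0}^{t-1}(1-\eta a)^m=\frac{1-(1-\eta a)^t}{a}.
$$

By (2), $u_i^Tb=\tilde cz_i/\eta^2$, and so $|u_i^Tq(\Sigma)b|=\tilde c\,G_i|z_i|$. Therefore

$$
e_i(V)=\tilde c\,G_i|z_i|+r_i,\qquad |r_i|\le\|q(A)-q(\Sigma)\|\,\|b\|. \tag{5}
$$

*The variance.* The summands of $z_i$ are independent and have mean zero by (H2), so

$$
\mathbb E[z_i^2]=\frac{J}{s^2}\,\mathbb E\big[y^2(u_i^T\bar p)^2\big]. \tag{6}
$$

This does not depend on $N$, so $\|b\|=O_P(N^{-1/2})$. As $q(A)\to q(\Sigma)$, (5) gives (3).

The error in (1) is $|u_i^Tq(A)b|-\tilde c\,G_i\lambda_i$. Both terms are $O_P(N^{-1/2})$ and tend to zero almost surely, which proves (a). If $y^2$ is independent of the image, (6) equals $J\,\mathbb E[(u_i^T\bar p)^2]=u_i^T\Sigma u_i=\lambda_i^2$, which proves (b). ∎

### A.2 The pooled profile

*Proof of Corollary 4.2.* Now $\|A\|$ is bounded by a constant, so (4) gives $\mathbb E[\xi_i^2]=O(\sigma^2)$. A polynomial is Lipschitz on bounded sets of matrices, so (5) gives $|r_i|\le C\|A-\Sigma\|\,\|b\|$ for a constant $C$.

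Each entry of $A-\Sigma$ and of $b$ is an average of $N$ independent copies of a bounded centered variable $X$. The fourth moment of such an average is

$$
\frac{N\,\mathbb EX^4+3N(N-1)(\mathbb EX^2)^2}{N^4}=O(N^{-2}).
$$

By Cauchy–Schwarz, $\mathbb E[r_i^2]=O(N^{-2})$. The claim follows from (3), part (b) and the triangle inequality in $L^2$. ∎

### A.3 The counterexamples

*Proof of Proposition 3.1.* (i) Since $y^2=1$, the centered vector $\sqrt J\,y\bar p$ has covariance $\Sigma$. By the central limit theorem, which we use only here, $(z_1/\lambda_1,z_2/\lambda_2)$ converges in distribution to $(Z_1,Z_2)$. We have $G_1,G_2>0$ and $\xi=0$, so (3) gives

$$
\frac{e_i}{\tilde c\,G_i\lambda_i}=\frac{|z_i|}{\lambda_i}+o_P(1),\qquad i=1,2.
$$

Since $Z_2\ne0$ almost surely, we may pass to the ratio.

(ii) Take $J=1$ and $d=2$. Let $y$ be uniform on $\{0,1\}$ and let $\epsilon$ be an independent uniform sign. Set $p=(2\epsilon,0)^T$ if $y=1$ and $p=(0,\epsilon)^T$ if $y=0$. Then (H1) is vacuous, (H2) holds, and $\Sigma=\operatorname{diag}(2,\tfrac12)$. Both $G_i\lambda_i$ are therefore positive.

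In every training set $A$ is diagonal and $b_2=0$, so $e_2=0$. Also $0\le\eta A_{11}\le1$, so $q(A_{11})\ge\eta$ and $\mathbb E[e_1^2]\ge\eta^2\,\mathbb E[b_1^2]=2\eta^2/(K^2N)>0$. ∎

## B Statistics Computed on the Training Set

In [4], patch statistics are sometimes averages over the training set and sometimes expectations. The proof in Appendix A.1 covers both conventions.

**PCA of the training patches.** Let $S$ be the average of $pp^T$ over all $NJ$ training patches, and define $u_i$ and $\lambda_i$ from $S$. Then (4) is unchanged, and (5) holds with $S$ in place of $\Sigma$. The bound on $\|b\|$ does not depend on the basis, and $S\to\Sigma$ almost surely. Hence (3) and part (a) hold as stated.

For a simple eigenvalue of $\Sigma$, the sample eigenvector (up to sign) and eigenvalue converge to the population ones. The first term of (3) then differs by $o_P(N^{-1/2})$ from the term described in part (b).

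**Patches exactly uncorrelated on the training set.** If (H1) holds for training averages, then $A=S$. With the PCA of the training patches, (3) is then an identity with $r_i=0$ for every $N$, $J$ and $t$. If such images are held fixed and given independent labels of mean zero and variance $s^2$, then $\mathbb E[z_i^2]=u_i^TAu_i=\lambda_i^2$. No limit is needed.

**Labels exactly uncorrelated on the training set.** If (H2) holds for training averages, then $b=0$ and $V=0$. Thus $e=\xi$, and (1) holds exactly with the constant $\tilde c$ replaced by zero.
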